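\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Loss}{\mathcal L}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Training Limits and Learning Rate Transfer in MLPs\\ with Depth Proportional to Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent in fully connected tanh networks of width $n$ and depth $L$, with critical Gaussian initialization and no skip connections, as $L/n\to\tau$. We prove that with weight updates of size $L^{-3/2}$, for any fixed data and number of steps, the outputs, feature kernels and neural tangent kernel converge in law. The limit is described by an explicit finite system of stochastic differential equations in the depth variable, solved alternately forward and backward. It is exact in $\tau$, and its features move by order one. As a consequence the loss converges as a function of the learning rate, and the optimal learning rate transfers across depths at fixed $L/n$.
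\end{abstract}

\section{Introduction}
Learning rates are often tuned on small networks and carried over to large ones by a scaling rule. For width, the standard rule is the maximal update parametrization ($\mu$P) \cite{TP4,TP5}. For depth, Jelassi et al.\ \cite{J} proposed the scaling $L^{-3/2}$. Their argument concerns the second moment of one linearized gradient step in a ReLU network with $L/n$ bounded, and it leaves open whether tuned learning rates do transfer. To prove transfer, one needs to control the whole training trajectory as depth and width grow together. In this note we find the limit of that trajectory for tanh and similar activations.

\subsection{Overview of the $L^{-3/2}$ Rule and Proportional Limits}
We consider networks of widths $n_0=d$, $n_1=\dots=n_L=n$ and $n_{L+1}=1$, given by
\begin{equation}\label{eq:net}
z^{(1)}(x)=W^{(1)}x,\qquad z^{(\ell+1)}(x)=W^{(\ell+1)}\sigma\big(z^{(\ell)}(x)\big).
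\end{equation}
The weights are independent centered Gaussians, with variance $1/n_{\ell-1}$ in layer $\ell\le L$ and the mean-field variance $1/n^2$ in layer $L+1$. We assume that $\sigma:\R\to\R$ is odd, extends holomorphically with bounded second derivative to a strip around $\R$, and satisfies
\begin{equation}\label{eq:sigma}
|\sigma'|\le1\ \text{ on }\R,\qquad \sigma(t)=t-t^3/3+O(t^5).
\end{equation}
This covers $\tanh$ and $\arctan$, and also $\sin$ and $\operatorname{erf}$ after a fixed rescaling. The activation does not depend on $n$ or $L$.

Pre-activations in layer $\ell$ have size $(2\ell)^{-1/2}$, so the counterpart of the output in \cite{J} is $\sqrt{2L}\,z^{(L+1)}$. Chizat and Netrapalli \cite{CN} observed, for ReLU networks, that a step of size $L^{-3/2}$ moves this output by only $L^{-1/2}$, and they corrected this with a multiplier $\sqrt L$. Following them, we take the prediction to be
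\[
f(x;W):=\sqrt L\cdot\sqrt{2L}\,z^{(L+1)}(x;W).
\]

Fix nonzero inputs $x_1,\dots,x_N\in\R^d$, listed in order of presentation with repetitions allowed, and $C^1$ losses $\Loss_1,\dots,\Loss_N$. The $i$-th presentation uses weights $W_i$ and produces $f_i=f(x_i;W_i)$, where
\begin{equation}\label{eq:sgd}
W_i^{(\ell)}=W^{(\ell)}-L^{-3/2}\,\frac{n_\ell}{n_{\ell-1}}\sum_{j<i}\eta_{ij}\,\Loss_j'(f_j)\,\nabla_{W^{(\ell)}}\big[\sqrt{2L}\,z^{(L+1)}\big](x_j;W_j).
\end{equation}
Here $n_\ell/n_{\ell-1}$ is the $\mu$P factor and the $\eta_{ij}$ are fixed numbers. Minibatch SGD corresponds to $\eta_{ij}=\eta$ when $j$ is in an earlier batch than $i$, and $\eta_{ij}=0$ otherwise. Other choices give schedules, momentum and test points. Because of the multiplier, the nominal learning rate on $\Loss_j(f)$ is $\eta L^{-2}$. Besides the outputs, we follow the feature kernel at relative depth $s\in(0,1]$ and the neural tangent kernel (NTK):
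\begin{align*}
\Sigma_{ij}(s)&:=\frac{2L}{n}\,z^{(\lceil sL\rceil)}(x_i;W_i)\cdot z^{(\lceil sL\rceil)}(x_j;W_j),\\
\Theta_{ij}&:=\frac1{L^2}\sum_{\ell=1}^{L+1}\frac{n_\ell}{n_{\ell-1}}\,\nabla_{W^{(\ell)}}f(x_i;W_i)\cdot\nabla_{W^{(\ell)}}f(x_j;W_j).
\end{align*}

When $L/n$ does not vanish, such kernels are random and change during training. Hanin and Nica \cite{HN} showed this for ReLU networks by estimating the variance of the NTK and its first update. Roberts, Yaida and Hanin \cite{RYH} computed the training of networks such as \eqref{eq:net} perturbatively, to first order in $L/n$; see \cite{H} for rigorous expansions at initialization. Li, Nica and Roy \cite{LNR} found an SDE, exact in $L/n$, for the kernel at initialization when the activation is shaped toward the identity. Bayesian inference in shaped networks is studied in \cite{HZ,HJ}.

Large-depth limits of training are known for residual networks \cite{TP6,BNLHP}, including joint limits in depth and width \cite{CCM,ZH}. Without skip connections, Hayou \cite{Hay} proved transfer across width for linear networks of fixed depth. Wu et al.\ \cite{Wu} extended the one-step calculation of \cite{J} to other architectures and tested it empirically. To our knowledge, no limit of gradient descent has been obtained for critically initialized Gaussian MLPs with $L/n\to\tau>0$, even with linear activations.

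\subsection{Main Result: The Training Limit at Every Depth-to-Width Ratio}
The inputs and the activation enter the limit through one matrix. Put $K^{1}_{ij}=x_i\cdot x_j/d$ and $K^{\ell+1}_{ij}=\E[\sigma(g_i)\sigma(g_j)]$ with $g\sim\mathcal N(0,K^{\ell})$. Lemma \ref{lem:early} shows that
\[
\rho:=\lim_{\ell\to\infty}2\ell K^{\ell}
\]
exists and has unit diagonal. For tanh it is positive definite whenever the one-hidden-layer kernel $K^2$ is.

The limit consists of three $N\times N$ matrix processes indexed by $s\in[0,1]$. They are a Gram matrix $H$ of forward vectors, a Gram matrix $G$ of backward vectors, and a matrix $M$ of rescaled overlaps between the two. Their natural boundary values may be singular, so we first take $\delta>0$ and impose
\begin{equation}\label{eq:bc}
H(0)=\rho+\delta^2I,\qquad G(1)=\mathbf 1\mathbf 1^\top+\delta^2I.
\end{equation}
Set $\eta_{ij}=0$ for $j\ge i$, and write
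\[
Z_i(s)=\int_0^sH_{ii},\qquad Z_i=Z_i(1),\qquad \mathsf f_i=\frac{M_{ii}(1)}{\sqrt{Z_i}},\qquad R_{ij}=-\frac{\eta_{ij}\Loss_j'(\mathsf f_j)}{\sqrt{Z_j}}.
\]
The overlaps obey
\begin{equation}\label{eq:M}
\frac{d}{ds}M_{ij}=\sum_k(R_{ik}-R_{jk})H_{ik}G_{kj}+\frac{M_{jj}(1)}{Z_j}H_{ij}.
\end{equation}
The processes are built in $2N$ stages, in the order forward $1$, backward $1$, forward $2$, and so on. Each stage adds a row and column to a leading block of $H$ or $G$, and adds a vector $\mu$ of entries to $M$. It uses matrices $A,B,\Gamma$ known from earlier stages, where $j$ indexes the rows of $\Gamma$:
\[
\begin{array}{l|ccccccc}
\text{stage}&\text{time }t&\text{new block}&A&B&\Gamma&\mu&p\\\hline
\text{forward }i&s&H_{\le i}&H_{<i}&G_{<i}&(M_{jk})_{j<i,\,k<i}&(M_{ik})_{k<i}&2i-2\\
\text{backward }i&1-s&G_{\le i}&G_{<i}&H_{\le i}&(M_{kj})_{j<i,\,k\le i}&(M_{ki})_{k\le i}&2i-1
\end{array}
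\]
Write the new block as $\left(\begin{smallmatrix}A&Aa\\a^\top A&\ a^\top Aa+\lambda\end{smallmatrix}\right)$ and put $\nu=\mu-\Gamma^\top a$. Then $\mu$ follows \eqref{eq:M}, and $(a,\lambda)$ solves the It\^o equations
\begin{equation}\label{eq:sde}
\begin{aligned}
da&=A^{-1}\Gamma B^{-1}\nu\,dt+\sqrt{\tau\lambda}\,A^{-1/2}\,d\mathcal B,\\
d\lambda&=\big(\nu^\top B^{-1}\nu-\tau p\lambda\big)\,dt+\sqrt{2\tau}\,\lambda\,d\mathcal B_0 .
\end{aligned}
\end{equation}
Here $(\mathcal B,\mathcal B_0)$ is a standard Brownian motion independent of all earlier stages. At $t=0$ the pair $(a,\lambda)$ is read off from \eqref{eq:bc}, and $\nu$ is a fresh draw from $\mathcal N(0,\tau\lambda B)$.

\begin{theorem}\label{thm:main}
Let $L\to\infty$ with $L/n\to\tau\in[0,\infty)$. If $\tau=0$, assume also that $n\le L^{1+o(1)}$. For each $\delta>0$ the system \eqref{eq:bc}--\eqref{eq:sde} has a unique solution, and $H,G$ are positive definite on $[0,1]$. For each $s\in(0,1]$, the law of
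\begin{equation}\label{eq:obs}
\left(\mathsf f_i,\quad \frac{H_{ij}(s)}{\sqrt{Z_i(s)Z_j(s)}},\quad \frac{\int_0^1H_{ij}G_{ij}}{\sqrt{Z_iZ_j}}\right)_{i,j\le N}
\end{equation}
has a weak limit as $\delta\to0$. The quantities $(f_i,\Sigma_{ij}(s),\Theta_{ij})_{i,j\le N}$ of the network trained by \eqref{eq:sgd} converge in law to this limit.
\end{theorem}

No smallness is required of $\tau$, the step sizes or the labels. As a check, for $N=1$ the process $H$ is a geometric Brownian motion and $\Sigma_{11}(1)$ tends to $H(1)/\int_0^1H$. To first order in $\tau$ this has variance $2\tau/3$, the value found in \cite{RYH,H}.

The proof also allows $\Loss_j'$ to depend on $L$ and converge locally uniformly. It therefore covers the prescription of \cite{J} with no multiplier and learning rate $\eta L^{-3/2}$, which amounts to replacing $\Loss_j'(f_j)$ by $\Loss_j'(f_j/\sqrt L)$.

\begin{corollary}[Learning rate transfer]\label{cor:transfer}
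In Theorem \ref{thm:main}, let $\eta_{ij}=\eta\,\bar\eta_{ij}$ with $\eta$ in a compact interval $I$. Let $\mathcal R_L(\eta)=\Phi(f_1,\dots,f_N)$ for a continuous $\Phi$, such as the final training or test loss. Then $\mathcal R_L$ converges in law in $C(I)$ to a curve $\mathcal R^\tau$. The law of $\mathcal R^\tau$ is continuous in $\tau\in[0,\infty)$, and $\mathcal R^0$ is deterministic.

If $\Phi$ is bounded and $\eta_L^*$ minimizes $\E\mathcal R_L$ over $I$, then
\[
\operatorname{dist}\Big(\eta^*_L,\ \operatorname*{arg\,min}_I\E\mathcal R^\tau\Big)\to0,\qquad
\sup_{L'\ge L}\Big(\E\mathcal R_{L'}(\eta_L^*)-\min_I\E\mathcal R_{L'}\Big)\to0 .
\]
\end{corollary}

\begin{proposition}[Feature learning]\label{prop:move}
Take one step on one example: $N=2$, $x_1=x_2$, $\eta_{21}=\eta>0$ and $\Loss_1(f)=\frac12(f-y_*)^2$ with $y_*\neq0$. For every $\tau\ge0$ and $s\in(0,1]$, the limit of $\Theta_{11}$ and the limiting angle $\alpha(s)$ between the pre-activations before and after the step are almost surely positive. For $\tau=0$,
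\[
\tan^2\alpha(s)=\frac{\eta^2y_*^2s^3}{3},\qquad f_2\to\frac{\eta y_*}{\sqrt{1+\eta^2y_*^2/12}} .
\]
\end{proposition}

The first formula is the cubic law of \cite{J}, here for the full nonlinear step. The exponent in \eqref{eq:sgd} cannot be changed. With asymptotically smaller steps nothing moves in the limit. With asymptotically larger ones the product of step size and NTK diverges, so the usual stability condition for the squared loss fails at initialization.

\section{Proof of Theorem \ref{thm:main}}
\subsection{Notation and Problem Setting}
The main difficulty is that, after one update, every layer depends on the initial weights of all layers. We deal with this twice. First, we show that the network is close to a normalized linear network \emph{uniformly} over a ball of weights, so that it does not matter how training chooses them. Second, in the linear network we regress each pass on the earlier ones. In these coordinates each pass is a Markov chain driven by fresh noise.

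We drop the parentheses from layer indices. For real or complex vectors of length $k$ we use the bilinear form $\ip ab=k^{-1}\sum_qa_qb_q$ and the norm $\norm a=\ip{\bar a}{a}^{1/2}$. For matrices, $\norm\cdot$ is the induced operator norm. Products of vectors are coordinatewise, and $(a\otimes b)c=a\ip bc$. We write $W^{L+1}=\ip v\cdot$, so that $v$ is a standard Gaussian vector. Our assumptions give $L\le Cn$ and $n=L^{1+o(1)}$.

Write the current weights as $W^\ell+\vt^\ell/L$, and give $\vt$ the Euclidean norm
\[
|\vt|^2=\sum_\ell\frac{n_{\ell-1}}{n_\ell}\norm{\vt^\ell}_F^2\ \ge\ \sum_\ell\norm{\vt^\ell}^2 .
\]
With gradients taken in this norm, \eqref{eq:sgd} becomes
\begin{equation}\label{eq:gd}
\vt_i=-\sum_{j<i}\eta_{ij}\,\Loss_j'\big(f(x_j;\vt_j)\big)\,\nabla f(x_j;\vt_j),
\end{equation}
and $\Theta$ is the Gram matrix of the gradients.

Let $m=\lceil L^{1/10}\rceil$ and $\xi_i=\sqrt{2m}\,z^m(x_i;0)$. The \emph{reduced network} with input $\xi\in\R^n$ and readout $v$ is
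\begin{equation}\label{eq:reduced}
\begin{gathered}
y^m=\xi,\qquad y^{\ell+1}=\big(W^{\ell+1}+\vt^{\ell+1}/L\big)y^\ell\quad(m\le\ell<L),\\
Z^t=\frac1L\sum_{m\le\ell<t}\ip{y^\ell}{y^\ell},\qquad F(\vt;\xi,v)=\frac{\sqrt L\,\ip v{y^L}}{\sqrt{Z^L}} .
\end{gathered}
\end{equation}
We set $P_{t,\ell}=W^t\cdots W^{\ell+1}$, with $P_{\ell,\ell}=I$, and $\pi_\ell=L^{-1/2}\max_{\ell\le t\le L}\norm{P_{t,\ell}}$.

Throughout, $r$ is an arbitrary fixed radius. A statement holds \emph{typically} if, for each $\varepsilon>0$, it holds with probability at least $1-\varepsilon$ for all large $L$. Its positive constants $c,C$ may depend on $\varepsilon$, $r$, $\sigma$, the data and $\sup L/n$.

\subsection{Proof Details}
The first lemma explains the exponent $3/2$: there are $L$ layers, and a change in one of them is amplified by at most about $\sqrt L$. Comparing the operator norm with the action on a random vector is a standard device for matrix products; see \cite{HP}.

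\begin{lemma}\label{lem:prod}
Let $1\le\ell\le t\le L$ and $\max(1,t-\ell)\le h\le L$. Let $J=W^tD^{t-1}\cdots W^{\ell+1}D^\ell$, where $\norm{D^j}\le1$ and $D^j$ is a function of $W^1,\dots,W^j$. Then $\E\norm J^{2k}\le(Ch)^k$ for $k=\lceil n/h\rceil+1$. Moreover, $\E\pi_\ell^4\le C$.
\end{lemma}

\begin{proof}
We have $\E(\chi_n^2/n)^k=\prod_{j<k}(1+2j/n)\le e^{k^2/n}$. Let $x$ be an independent uniform unit vector. Conditioning layer by layer gives $\E\norm{Jx}^{2k}\le e^{k^2h/n}$. Projecting $x$ on the top right singular vector of $J$ gives
\[
\E_x\norm{Jx}^{2k}\ge\norm J^{2k}\prod_{j=0}^{k-1}\frac{2j+1}{n+2j}\ge\norm J^{2k}\Big(\frac{k}{e(n+2k)}\Big)^k .
\]
Hence $(\E\norm J^{2k})^{1/k}\le e(h+2)e^{kh/n}\le Ch$. Finally, $P_{t,\ell}^\top P_{t,\ell}$ is a martingale in $t$, so its norm is a submartingale. Doob's inequality and the case $h=L$ bound $\E\pi_\ell^4$.
\end{proof}

Next we show that the first $m$ layers act as a fixed feature map.

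\begin{lemma}\label{lem:early}
(a) The limit $\rho$ exists and has unit diagonal. Given $W^1,\dots,W^{m-1}$, the rows of $(\xi_1,\dots,\xi_N)$ are independent centered Gaussians whose common covariance tends to $\rho$ in probability.

(b) Typically, for all complex $\vt$ with $|\vt|\le r$, the first $m$ pre-activations lie in the strip where $\sigma$ is holomorphic, and $\norm{z^m(x_i;\vt)-z^m(x_i;0)}\le Cm/L$.
\end{lemma}

\begin{proof}
(a) Since $|\sigma(t)|<|t|$ for $t\ne0$, each $K^\ell_{ii}$ decreases to zero. With $\kappa=\max_iK^\ell_{ii}$, assumption \eqref{eq:sigma} gives
\[
K^{\ell+1}_{ij}=K^\ell_{ij}\big(1-K^\ell_{ii}-K^\ell_{jj}\big)+O\Big(\kappa^2\sqrt{K^\ell_{ii}K^\ell_{jj}}\Big).
\]
So in one layer $1/K_{ii}$ grows by $2+O(\kappa)$, and each correlation changes by $O(\kappa^2)$. Thus $2\ell K^\ell_{ii}\to1$ and the correlations converge.

At finite width, the rows of $(z^\ell(x_i;0))_i$ are conditionally $\mathcal N(0,\hat K^\ell)$, where $\hat K^\ell$ is the Gram matrix of the preceding activations. By Chebyshev's inequality, with probability $1-O(mn^{-1/3})$, the sequence $(\hat K^\ell)_{\ell\le m}$ obeys the same recursion as $K^\ell$ up to errors $n^{-1/3}(\hat K^\ell_{ii}\hat K^\ell_{jj})^{1/2}$. Hence $\hat K^{\ell_0}\to K^{\ell_0}$ for each fixed $\ell_0$. For $\ell_0\le\ell<m$ with $\ell_0$ large, the two increments above acquire extra errors $O(mn^{-1/3})$ and $O(n^{-1/3})$ respectively. Summing, and then letting $\ell_0\to\infty$, gives $2m\hat K^m\to\rho$.

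We also justify the remark on tanh made earlier. Projection on linear functions of $g$ gives $K^{\ell+1}\succeq DK^\ell D$ with $D=\operatorname{diag}(\E\sigma'(g_i))\succ0$. Since $D_{ii}^2K^\ell_{ii}/K^{\ell+1}_{ii}=1-O(\ell^{-2})$, it follows that $\rho\succeq D_*K^2D_*$ for a positive diagonal matrix $D_*$.

(b) Let $\Delta^\ell=z^\ell(x_i;\vt)-z^\ell(x_i;0)$. By Lemma \ref{lem:prod} and a union bound, typically $\norm{W^\ell}\le C$ for $2\le\ell\le m$, and all Jacobians between the first $m$ layers at $\vt=0$ have norm at most $C\sqrt m$. We have $\norm{\Delta^1}\le C\norm{\vt^1}/L$. As long as $\sqrt n\norm{\Delta^\ell}$ is small, the pre-activations stay in the strip, and Taylor's formula gives
\[
\norm{\Delta^{\ell+1}-W^{\ell+1}\sigma'(z^\ell(x_i;0))\Delta^\ell}\le C\sqrt n\,\norm{\Delta^\ell}^2+C\norm{\vt^{\ell+1}}/L .
\]
Therefore $\norm{\Delta^t}\le Cm/L+Cm^{3/2}\sqrt n\max_{\ell<t}\norm{\Delta^\ell}^2$ for $t\le m$. Since $m^{5/2}\sqrt n/L\to0$, the claim follows by induction on $t$.
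\end{proof}

We now bound the reduced network on a complex neighborhood of the real ball. By Cauchy's estimate, such bounds also control derivatives.

\begin{lemma}\label{lem:linear}
Let $\xi$, $v$ and $(W^{m+1},\dots,W^L)$ be independent, with $v$ standard Gaussian and $\norm\xi\to1$ in probability. Typically there is a constant $\varrho\in(0,1)$ such that, on the set $\Omega$ of complex $\vt$ at distance less than $\varrho$ from the real ball of radius $r$,
\[
\max_\ell\norm{y^\ell}\le C,\qquad \sqrt L\,|\ip v{y^L}|\le C,\qquad \operatorname{Re}Z^t\ge c\,\frac{t-m}L\quad(m\le t\le L+1).
\]
\end{lemma}

\begin{proof}
The logarithms of $\norm{P_{t,m}\xi}$ and $\norm{P_{L,\ell}^\top v}$ are random walks whose steps have mean and variance $O(1/n)$. Also, $\sqrt n\ip v{P_{L,m}\xi}$ is conditionally centered Gaussian with variance $\norm{P_{L,m}\xi}^2$. With Lemma \ref{lem:prod}, this shows that typically, for all $t$ and $\ell$,
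\begin{equation}\label{eq:event}
c\le\norm{P_{t,m}\xi}\le C,\quad \norm{P_{L,\ell}^\top v}\le C,\quad \sqrt L\,|\ip v{P_{L,m}\xi}|\le C,\quad \frac1L\sum_j\pi_j^4\le C .
\end{equation}
Let $\vt$ be complex with $|\vt|\le r+2$, and put $b_j=L^{-1/2}\pi_j\norm{\vt^j}$. H\"older's inequality gives $\sum_{j\le t}b_j\le C(t/L)^{1/4}$. In the identity
\begin{equation}\label{eq:duhamel}
y^t=P_{t,m}\xi+\frac1L\sum_{m<j\le t}P_{t,j}\vt^jy^{j-1},
\end{equation}
the $j$-th term has norm at most $b_j\norm{y^{j-1}}$. Gr\"onwall's inequality gives the first bound. Pairing \eqref{eq:duhamel} with $v$ and using $\sum_j\norm{\vt^j}\le\sqrt L\,|\vt|$ gives the second.

We also get $\norm{y^\ell-P_{\ell,m}\xi}\le C(\ell/L)^{1/4}$. So $\norm{y^\ell}\ge c$ for $\ell\le s_0L$, where $s_0$ is a small constant. For real $\vt$ all terms of $Z^t$ are nonnegative, and the third bound follows. By Cauchy's estimate, moving $\vt$ by $\varrho$ changes each $y^\ell$ by at most $C\varrho$. The third bound therefore persists on $\Omega$ when $\varrho$ is small.
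\end{proof}

We turn to the nonlinearity. Write $\sigma(t)=\sum_j\sigma_jt^{2j+1}$ near zero, and define a polynomial map $\Psi$ by
\[
y+\Psi(\beta,y)=\big(1+\beta\ip yy\big)\sum_{j<30}\sigma_j\beta^jy^{2j+1},\qquad \beta\in\C,\ y\in\C^n .
\]
By \eqref{eq:sigma},
\begin{equation}\label{eq:Psi}
\Psi(\beta,y)=-\tfrac13\beta\,T(y,y,y)+\beta^2Q(\beta,y),\qquad T(a,b,c)=abc-\ip abc-\ip acb-\ip bca,
\end{equation}
where each coordinate of $Q$ is a fixed polynomial in $\beta$, $\ip yy$ and that coordinate of $y$.

Let $\xi$ be one of the $\xi_i$. Given \emph{controls} $w^\ell\in\C^n$ and $\beta_\ell\in\C$ for $m\le\ell\le L$, define Picard iterates by $Y_{-1}=0$ and
\begin{equation}\label{eq:picard}
Y_k^m=\xi+w^m,\qquad Y_k^{\ell+1}=W^{\ell+1}\big(Y_k^\ell+\Psi(\beta_\ell,Y_{k-1}^\ell)\big)+w^{\ell+1}\qquad(k\ge0).
\end{equation}
Put $d_k=Y_k-Y_{k-1}$. For $k\ge1$, put $\tilde d_k^\ell=d_k^\ell+\Psi(\beta_\ell,Y^\ell_{k-1})-\Psi(\beta_\ell,Y^\ell_{k-2})$, so that $d_k^m=0$ and $d_k^{\ell+1}=W^{\ell+1}\tilde d_k^\ell$. We parametrize the controls by $\omega=(\omega^\ell,\omega'_\ell)_{m\le\ell\le L}$, where
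\[
w^m=\omega^m,\qquad w^\ell=\frac{\omega^\ell}{\sqrt L}\quad(\ell>m),\qquad \ell\beta_\ell=\omega_m'+\sum_{m<j\le\ell}\frac{\omega_j'}{\sqrt j}.
\]
Call the controls \emph{admissible} if the ordinary, unnormalized Euclidean norm of $\omega$ satisfies $|\omega|^2\le(1+n/L)\log^2L$.

\begin{lemma}\label{lem:picard}
For each fixed $k\ge0$, with probability tending to one, all admissible controls satisfy
\[
\max_\ell\norm{d_k^\ell}_\infty\le m^{-k/2}L^{o(1)},\qquad\text{and, if }k\ge1,\quad \sqrt L\,|\ip v{\tilde d_k^L}|\le m^{-k/2}L^{o(1)} .
\]
\end{lemma}

\begin{proof}
Condition on $W^1,\dots,W^{m-1}$. By Lemma \ref{lem:early} we may assume that the coordinates of $\xi$ have variance at most $2$. Write $X\prec\Lambda$ if $(\E|X|^q)^{1/q}\le C_{q,\varepsilon}L^\varepsilon\Lambda$ for all $q\ge2$ and $\varepsilon>0$, uniformly in layer and neuron indices. This relation is preserved by products and by maxima over polynomially many variables.

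\emph{Step 1: reduction to random controls.} We use the pointwise bound in Bargmann's space \cite{Bar}. If $U=\sum_\alpha c_\alpha\omega^\alpha$ is a polynomial of degree at most $D$ and $\mathbf g$ is a standard complex Gaussian vector, then $\E|U(\mathbf g)|^2=\sum_\alpha\alpha!\,|c_\alpha|^2$. By Cauchy--Schwarz, in any dimension,
\begin{equation}\label{eq:barg}
|U(\omega)|^2\le\E|U(\mathbf g)|^2\,\sum_{j\le D}\frac{|\omega|^{2j}}{j!}.
\end{equation}
The coordinates of $d_k^\ell$ and the number $\ip v{\tilde d^L_k}$ are polynomials in $\omega$. Their degree is bounded in terms of $k$ alone, because \eqref{eq:picard} is affine in $Y_k$. For admissible controls, the sum in \eqref{eq:barg} is thus $L^{o(1)}$. It now suffices to prove the two bounds in the sense of $\prec$ when $\omega=\mathbf g$ is independent of the weights. In that case $\beta_\ell\prec1/\ell$.

\emph{Step 2: one layer.} Condition on $\omega'$ and on all weights and controls before layer $\ell$. The rows of $(Y_0^\ell,\dots,Y_k^\ell)$ are then independent and identically distributed, with centered jointly Gaussian real and imaginary parts. Let $x,x_1,\dots,x_4$ be linear combinations of these vectors and their conjugates. Let $s(x)$ be the conditional standard deviation of a coordinate of $x$. Vectors with $s(x)=0$ vanish and can be ignored. For the others,
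\begin{equation}\label{eq:wick}
\frac{\norm x_\infty}{s(x)}\prec1,\qquad \frac{\ip{x_1}{T(x_2,x_3,x_4)}}{s(x_1)s(x_2)s(x_3)s(x_4)}\prec n^{-1/2}.
\end{equation}
For the second bound, each empirical average in the numerator is within $O(n^{-1/2})$ of its mean in every $L^q$, after normalization, and the means cancel by Wick's formula.

In addition, $X_\ell=\norm x^2/s(x)^2$ is conditionally a convex combination of two $\chi^2_n/n$ variables. Its conditional moment of integer order $q$ is therefore at most $e^{q^2/n}$. Since $L\le Cn$, any product of such factors over consecutive layers is $\prec1$.

\emph{Step 3: induction on $k$.} Let $s_\ell=s(d_k^\ell)$ and $S=\max_\ell s_\ell$. We claim that $S\prec m^{-k/2}$. For $k=0$ we have $s_m^2\le3$ and $s_{\ell+1}^2=X_\ell s_\ell^2+1/L$, which proves the claim.

For $k\ge1$ we have $s_m=0$ and $s_{\ell+1}=\norm{\tilde d_k^\ell}$. We use this formula to define $s_{L+1}$, and include it in $S$. By trilinearity, the difference of the values of $T$ at $Y_{k-1}$ and $Y_{k-2}$ is a sum of three terms, each with one argument equal to $d_{k-1}$. The difference of the values of $Q$ is bounded by $\norm{d_{k-1}}_\infty$ times a factor $\prec1$. Expand $\norm{\tilde d_k^\ell}^2$ using \eqref{eq:Psi}, \eqref{eq:wick} and the inductive hypothesis. This gives one random variable $\Lambda\prec m^{-(k-1)/2}$ such that, for all $\ell$,
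\[
s_{\ell+1}^2\le X_\ell s_\ell^2+s_\ell\Lambda\Big(\frac1{\ell\sqrt n}+\frac1{\ell^2}\Big)+\frac{\Lambda^2}{\ell^2}.
\]
Iterating from $\ell=m$ gives $S^2\le\Lambda'(S\Lambda m^{-1/2}+\Lambda^2m^{-1})$ with $\Lambda'\prec1$, and the claim follows.

The first bound of the lemma now follows from \eqref{eq:wick}. The second holds because $\sqrt n\ip v{\tilde d^L_k}$ is conditionally centered Gaussian with standard deviation $s_{L+1}$.
\end{proof}

The next result identifies the landscape that training sees. We do not need to estimate how the true network responds to the error of a Picard iterate. Instead we absorb that error into the controls.

\begin{proposition}\label{prop:land}
Let $x=x_i$, and let $F,y^\ell,Z^\ell$ be given by \eqref{eq:reduced} with $\xi=\xi_i$. For $t=\lceil sL\rceil$ with $s\in(0,1]$ fixed,
\[
\sup_{\vt\ \mathrm{real},\ |\vt|\le r}\Big(|f-F|+|\nabla f-\nabla F|+\big\lVert\sqrt{2L}\,z^t-y^t/\sqrt{Z^t}\big\rVert\Big)\to0\quad\text{in probability.}
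\]
Typically $f$, $F$ and their gradients and Hessians are bounded by $C$ on this ball.
\end{proposition}

\begin{proof}
Work on the events of Lemma \ref{lem:early} (with radius $r+1$), Lemma \ref{lem:linear} and Lemma \ref{lem:picard} (for $k\le60$). Fix $\vt\in\Omega$. All estimates below are uniform in $\vt$. Define, layer by layer,
\[
\gamma_m=(2m)^{-1/2},\qquad \tilde y^\ell=z^\ell/\gamma_\ell,\qquad \beta_\ell=\gamma_\ell^2,\qquad \gamma_{\ell+1}=\frac{\gamma_\ell}{1+\beta_\ell\ip{\tilde y^\ell}{\tilde y^\ell}} .
\]
Choose $w^\ell$ successively so that $Y_{60}^\ell=\tilde y^\ell$. This is possible because $Y^\ell_{60}-w^\ell$ depends only on earlier controls. Lemma \ref{lem:early}(b) gives $\norm{w^m}\le CL^{-17/20}$. We prove by induction on $\ell$ that these quantities are well defined and satisfy
\begin{equation}\label{eq:ind}
\norm{\tilde y^\ell-y^\ell}\le L^{-1/30},\qquad
\Big\lVert w^\ell-\frac{\vt^\ell\tilde y^{\ell-1}}L\Big\rVert\le L^{-1/20}\,\frac{\norm{\vt^\ell}}L+L^{-2},
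\end{equation}
where the second bound is for $\ell>m$. Suppose they hold up to a layer $j$.

\emph{The controls are admissible.} We have
\[
\beta_{\ell+1}^{-1}=\beta_\ell^{-1}+2\ip{\tilde y^\ell}{\tilde y^\ell}+\beta_\ell\ip{\tilde y^\ell}{\tilde y^\ell}^2 .
\]
Together with \eqref{eq:ind} and Lemma \ref{lem:linear}, this gives, successively for $\ell\le j+1$,
\begin{equation}\label{eq:beta}
\beta_\ell^{-1}=2m+2LZ^\ell+o(\ell),\qquad \operatorname{Re}\beta_\ell^{-1}\ge c\ell .
\end{equation}
Hence $|\beta_\ell|\le C/\ell$ and $|\beta_\ell-\beta_{\ell-1}|\le C/\ell^2$, so that $\sum_\ell|\omega'_\ell|^2\le C\log L$. Also, by \eqref{eq:ind},
\[
\sum_{\ell\le j}|\omega^\ell|^2=n\norm{w^m}^2+nL\sum_{m<\ell\le j}\norm{w^\ell}^2\le C(1+n/L).
\]
The controls chosen so far are thus admissible, once the remaining entries of $\omega$ are set to zero.

\emph{The next control.} Lemma \ref{lem:picard} gives $\norm{\tilde y^j}_\infty\le L^{o(1)}$ and $\norm{d^j_{60}}_\infty\le L^{-3+o(1)}$. In particular $\norm{z^j}_\infty\to0$, so we may expand $\sigma$ at zero. Since $|\beta_j|\le CL^{-1/10}$, we get in supremum norm
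\begin{equation}\label{eq:h}
h^j:=\frac{\sigma(z^j)}{\gamma_{j+1}}=Y^j_{60}+\Psi(\beta_j,Y^j_{59})+O(L^{-3+o(1)})=\tilde y^j+O(L^{-1/10+o(1)}).
\end{equation}
If $j<L$, then $\tilde y^{j+1}=(W^{j+1}+\vt^{j+1}/L)h^j$. By \eqref{eq:event}, every $P_{t,\ell}$ has norm at most $CL^{3/4}$, and in particular so does $W^{j+1}$. Comparison with \eqref{eq:picard} gives the second bound of \eqref{eq:ind} at $j+1$. The controls therefore remain admissible when $w^{j+1}$ is included.

\emph{The next layer.} By Lemma \ref{lem:picard}, $\norm{\tilde y^\ell-Y_0^\ell}\le L^{-1/20+o(1)}$ for $\ell\le j+1$. By \eqref{eq:duhamel},
\begin{equation}\label{eq:diff}
Y_0^\ell-y^\ell=P_{\ell,m}w^m+\sum_{m<k\le\ell}P_{\ell,k}\big(w^k-\vt^ky^{k-1}/L\big).
\end{equation}
With $b_k$ as in the proof of Lemma \ref{lem:linear}, it follows that
\[
\norm{\tilde y^\ell-y^\ell}\le L^{-1/20+o(1)}+\sum_{m<k\le\ell}b_k\norm{\tilde y^{k-1}-y^{k-1}}\qquad(\ell\le j+1).
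\]
Since $\sum_kb_k\le C$, Gr\"onwall's inequality completes the induction.

\emph{The output.} By \eqref{eq:h}, $h^L=Y_0^L+\sum_{k=1}^{60}\tilde d_k^L+O(L^{-2})$. So Lemma \ref{lem:picard} gives $\sqrt L\ip v{h^L-Y_0^L}=o(1)$. Pairing \eqref{eq:diff} with $v$ and using \eqref{eq:event} and \eqref{eq:ind} gives $\sqrt L\ip v{Y_0^L-y^L}=o(1)$.

Each $\gamma_\ell$ is the principal square root of $\beta_\ell$, since $\operatorname{Re}\beta_\ell>0$ and $\gamma_{\ell+1}/\gamma_\ell=1+o(1)$. Thus \eqref{eq:beta} yields $\sqrt{2L}\,\gamma_t=(Z^t)^{-1/2}+o(1)$ for $t\ge sL$. This proves the claim about $z^t$. It also gives
\[
f=\sqrt{2L}\,\gamma_{L+1}\Big(\sqrt L\ip v{h^L}+L^{-1/2}\vt^{L+1}h^L\Big)=F+o(1)\quad\text{on }\Omega .
\]
Both $f$ and $F$ are holomorphic and bounded on $\Omega$. Cauchy's estimate on complex lines gives the statements about derivatives.
\end{proof}

It remains to train the reduced network. Let $\chi_i,\chi_i'$ be new independent standard Gaussian vectors, and put
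\[
F_i^\delta=F(\,\cdot\,;\,\xi_i+\delta\chi_i,\ v+\delta\chi_i').
\]
Let $\vt_i^\delta$ solve \eqref{eq:gd} with $F_j^\delta$ in place of $f(x_j;\cdot)$. Let $y_i^\ell$ and $Z_i=Z_i^L$ be the quantities in \eqref{eq:reduced} for $F_i^\delta$ at $\vt_i^\delta$. The chain rule gives
\begin{equation}\label{eq:grad}
\nabla_{\vt^{\ell+1}}F_i^\delta=(LZ_i)^{-1/2}\,u_i^{\ell+1}\otimes y_i^\ell\qquad(m\le\ell<L),
\end{equation}
with backward vectors $u_i^\ell$ that start from $u_i^L=v+\delta\chi_i'$. Set
\[
H^\ell_{ij}=\ip{y_i^\ell}{y_j^\ell},\qquad G^\ell_{ij}=\ip{u_i^\ell}{u_j^\ell},\qquad M^\ell_{ij}=\sqrt L\,\ip{y_i^\ell}{u_j^\ell}.
\]
The $i$-th output is $M_{ii}^L/\sqrt{Z_i}$. Define $R_{ij}$ from these outputs as in the limit system. The forward and backward recursions then read
\begin{equation}\label{eq:passes}
\begin{aligned}
y_i^{\ell+1}&=W^{\ell+1}y_i^\ell+L^{-3/2}\sum_{k<i}R_{ik}H^\ell_{ik}\,u_k^{\ell+1},\\
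u_i^{\ell}&=(W^{\ell+1})^\top u_i^{\ell+1}+L^{-3/2}\Big(\sum_{k<i}R_{ik}G^{\ell+1}_{ik}\,y_k^{\ell}-\frac{M_{ii}^L}{Z_i}\,y_i^\ell\Big).
\end{aligned}
\end{equation}

We use two standard facts. The first is Gaussian conditioning \cite{Bol,BM}. Suppose independent matrices with i.i.d.\ centered Gaussian entries are observed through products $Wa$ and $W^\top b$, each vector being a function of earlier observations and independent randomness. Then, given the observations, the blocks of these matrices between the orthogonal complements of the queried vectors keep their original joint law.

The second is diffusion approximation \cite[Section 7.4]{EK}. Consider Markov chains with time step $1/L$ and convergent initial laws. Suppose that $L$ times the conditional mean and covariance of an increment converge locally uniformly to continuous coefficients, and that fourth moments are locally uniformly $o(1/L)$. Then the chains, stopped on leaving compact sets, are tight, and their limit points solve the corresponding stopped SDE. If that SDE has a unique solution that does not leave the state space, the chains converge to it in law.

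\begin{lemma}\label{lem:sde}
For $\delta>0$ the system \eqref{eq:bc}--\eqref{eq:sde} has a unique solution, with $H$ and $G$ positive definite. The processes $(H^\ell,G^\ell,M^\ell)$, interpolated in $s=\ell/L$ and held constant on $[0,m/L]$, converge to it in law in the uniform topology.
\end{lemma}

\begin{proof}
Pair the first line of \eqref{eq:passes} with $u_j^{\ell+1}$. Pair the second line, written for $j$, with $y_i^\ell$. On subtracting, the terms containing $W^{\ell+1}$ cancel, and we obtain the exact identity
\begin{equation}\label{eq:Mdisc}
L\big(M_{ij}^{\ell+1}-M_{ij}^\ell\big)=\sum_k(R_{ik}-R_{jk})H^\ell_{ik}G^{\ell+1}_{kj}+\frac{M_{jj}^L}{Z_j}H^\ell_{ij}.
\end{equation}

We condition on $W^1,\dots,W^{m-1}$ and argue by induction over the passes $y_1,u_1,y_2,u_2,\dots$. Each boundary vector $y_i^m$ or $u_i^L$ is revealed only when its pass begins. Condition on all earlier passes in all layers.

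\emph{One layer of a new pass.} Both directions can be treated together. The new vector $y$ moves to $y_+$ in the next layer through a matrix $V$, which is some $W^{\ell+1}$ or its transpose. Let $\mathbf Y,\mathbf Y_+$ have as columns the earlier passes in the same direction at these two layers. Let $\mathbf U,\mathbf U_+$ hold the earlier passes in the opposite direction. Their Gram matrices and rescaled overlaps are the discrete versions of $A$, $B$ and $\Gamma$. By \eqref{eq:passes}:
\begin{itemize}
\item $y_+-Vy$ and the columns of $\mathbf Y_+-V\mathbf Y$ are combinations of the columns of $\mathbf U_+$, with coefficients $O(L^{-3/2})$;
\item the columns of $\mathbf U-V^\top\mathbf U_+$ lie in the span of $\mathbf Y$.
\end{itemize}
Write $y=\mathbf Ya+y^\perp$ with $y^\perp$ orthogonal to $\mathbf Y$. Put $\lambda=\norm{y^\perp}^2$ and $\mu=\sqrt L\ip{\mathbf U}y$. The second property gives
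\[
\ip{\mathbf U_+}{Vy^\perp}=\ip{\mathbf U}{y^\perp}=L^{-1/2}\nu,\qquad \nu=\mu-\Gamma^\top a .
\]
So far $V$ has been observed only through $V\mathbf Y$ and $V^\top\mathbf U_+$. Let $\Pi$ project on the orthogonal complement of $\mathbf U_+$. By Gaussian conditioning, $\Pi Vy^\perp=\sqrt\lambda\,\Pi\zeta$ with $\zeta$ a fresh standard Gaussian vector. The first property now yields
\[
y_+=\mathbf Y_+a+L^{-1/2}\mathbf U_+\kappa+\sqrt\lambda\,\Pi\zeta,\qquad \kappa=B^{-1}\nu+O(1/L).
\]
Here and in the next display, $A,B,\Gamma$ are evaluated at the next layer. Regressing $y_+$ on $\mathbf Y_+$, we find
\begin{equation}\label{eq:chain}
\begin{aligned}
a_+-a&=A^{-1}\big(L^{-1}\Gamma\kappa+\sqrt\lambda\,\ip{\mathbf Y_+}{\Pi\zeta}\big),\\
\lambda_+&=L^{-1}\kappa^\top B\kappa+\lambda\norm{\Pi\zeta}^2-(a_+-a)^\top A(a_+-a).
\end{aligned}
\end{equation}
By \eqref{eq:Mdisc}, $L(\mu_+-\mu)$ is an affine function of $a$. Its coefficients are known from the earlier passes and the initial value of $\mu$. Given these, $(a,\mu,\lambda)$ is a Markov chain.

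\emph{Its coefficients.} The vector $\ip{\mathbf Y_+}{\Pi\zeta}$ is centered Gaussian with covariance $n^{-1}(A-L^{-1}\Gamma B^{-1}\Gamma^\top)$. The variable $n\norm{\Pi\zeta}^2$ is $\chi^2$ with $n-\dim B$ degrees of freedom. The two are uncorrelated, by the symmetry $\zeta\mapsto-\zeta$. Since $p=\dim A+\dim B$, up to errors $o(1/L)$ we have
\[
\begin{gathered}
\E(a_+-a)=\frac{A^{-1}\Gamma B^{-1}\nu}L,\qquad \E(\lambda_+-\lambda)=\frac{\nu^\top B^{-1}\nu}L-\frac{p\lambda}n,\\
\operatorname{Cov}(a_+)=\frac{\lambda A^{-1}}n,\qquad \operatorname{Var}(\lambda_+)=\frac{2\lambda^2}n,\qquad \operatorname{Cov}(a_+,\lambda_+)=0 .
\end{gathered}
\]
Fourth moments of the increments are $O(L^{-2})$. All this is uniform when the state, the Gram matrices and overlaps of the earlier passes, and $A^{-1},B^{-1}$ are bounded. Since $L/n\to\tau$, these are the coefficients of \eqref{eq:sde}.

\emph{Its initial law.} The new boundary vector equals $\mathbf Ya_0+\sqrt{\lambda_0}\,\zeta$ with $\zeta$ a fresh standard Gaussian vector. By Lemma \ref{lem:early}(a), the pair $(a_0,\lambda_0)$ tends to the value prescribed by \eqref{eq:bc}, and so does the initial $(a,\lambda)$. Moreover, $\mu-\Gamma^\top a_0$ has law $\mathcal N(0,\frac Ln\lambda_0B)$, as required.

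\emph{Passage to the limit.} Fix continuous paths for the earlier stages, with $A$ and $B$ positive definite. The coefficients of \eqref{eq:M} and \eqref{eq:sde} are locally Lipschitz on $\{\lambda>0\}$. The generator applied to
\[
\mathcal V=1+|a|^2+|\mu|^2+\lambda+1/\lambda
\]
is at most $C\mathcal V$. So there is a unique solution, and it neither explodes nor reaches $\lambda=0$. The new block is therefore continuous and positive definite. By diffusion approximation, the conditional law of the chain converges to the law of this solution whenever the earlier discrete paths converge uniformly to the fixed ones. Together with the inductive hypothesis, this gives joint convergence of all stages so far.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In \eqref{eq:reduced}, $y^\ell$ is linear in $\xi$ and the numerator of $F$ is bilinear in $(\xi,v)$. Apply Lemma \ref{lem:linear} to the four pairs in $\{\xi_i,\chi_i\}\times\{v,\chi_i'\}$. Typically, for small $\delta$, the perturbation changes $y^\ell$, $Z^\ell$ and $F$ by at most $C\delta$ on $\Omega$. By Cauchy's estimate and Proposition \ref{prop:land}, the values and gradients of $f(x_i;\cdot)$ and $F_i^\delta$ then differ by at most $C\delta+o(1)$ on the real ball of radius $r$. On that ball, $F_i^\delta$, $\nabla F_i^\delta$ and $y^\ell$ are bounded and Lipschitz with constant $C$.

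Now use induction on $i$ in \eqref{eq:gd}. If the earlier iterates typically lie in a ball of fixed radius, then $\vt_i$ and $\vt_i^\delta$ typically lie in a larger ball of fixed radius. Since $\Loss'_j$ is uniformly continuous on compact sets, $|\vt_i-\vt_i^\delta|$ tends to zero in probability as $L\to\infty$ and then $\delta\to0$. This step is unchanged if the original network uses loss derivatives that converge locally uniformly to $\Loss_j'$.

Let $\mathcal O_L=(f_i,\Sigma_{ij}(s),\Theta_{ij})_{i,j}$, and let $\mathcal O_L^\delta$ be the discrete version of \eqref{eq:obs}. By the above, Proposition \ref{prop:land} and \eqref{eq:grad}, for every $\varepsilon>0$,
\[
\lim_{\delta\to0}\ \limsup_{L\to\infty}\ \mathbb P\big(|\mathcal O_L-\mathcal O_L^\delta|>\varepsilon\big)=0 .
\]
By Lemma \ref{lem:sde}, $\mathcal O_L^\delta$ converges in law to \eqref{eq:obs} for each $\delta>0$. Hence the laws of \eqref{eq:obs} are Cauchy in the Prokhorov metric as $\delta\to0$. That metric is complete, so they converge, and the law of $\mathcal O_L$ has the same limit.
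\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:transfer}]
Finitely many runs with different learning rates and the same initialization form a single run with a block diagonal matrix $(\eta_{ij})$. So Theorem \ref{thm:main} gives convergence of the finite-dimensional distributions of $\mathcal R_L$. By Proposition \ref{prop:land} and induction in \eqref{eq:gd}, the maps $\eta\mapsto\vt_i$ and $\eta\mapsto f_i$ typically have a bound and a modulus of continuity independent of $L$. This gives tightness in $C(I)$.

Suppose $\tau_k\to\tau$. Choose $L_k\to\infty$ and $n_k=L_k^{1+o(1)}$ so that $|L_k/n_k-\tau_k|\le1/k$ and the law of the corresponding curve is within $1/k$ of that of $\mathcal R^{\tau_k}$. The convergence just proved applies to this sequence, which gives continuity in $\tau$. At $\tau=0$ the limit system has no randomness.

If $\Phi$ is bounded, then $\E\mathcal R_L(\eta_L)\to\E\mathcal R^\tau(\eta)$ whenever $\eta_L\to\eta$. So $\E\mathcal R_L$ converges uniformly on $I$ to the continuous function $\E\mathcal R^\tau$. Both claims about $\eta_L^*$ follow.
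\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:move}]
By Proposition \ref{prop:land} we may work with the reduced network at $\delta=0$. The proof of Lemma \ref{lem:sde} applies unchanged to the first two stages, since $H_{11}(0)=G_{11}(1)=1$. Thus $H_{11}$ and $G_{11}$ are positive, and so is the limit of $\Theta_{11}$. The limit $\mathsf f_1$ is conditionally a centered Gaussian, or zero if $\tau=0$. Hence $R_{21}\ne0$ almost surely.

The second forward pass starts from $(a,\nu,\lambda)=(1,0,0)$. The moment formulas for \eqref{eq:chain} hold locally uniformly on $\{\lambda\ge0\}$, and the function $1+a^2+\mu^2+\lambda$ rules out explosion. So the chain is tight, and every limit point solves \eqref{eq:M} and \eqref{eq:sde}. Variation of constants gives
\[
\lambda(s)=\int_0^s\frac{\mathcal E(s)}{\mathcal E(t)}\,\frac{\nu(t)^2}{G_{11}(t)}\,dt
\]
for a positive geometric Brownian motion $\mathcal E$. On the event $\lambda(s)=0$ we therefore have $\nu=\lambda=0$ on $[0,s]$, and hence $a=1$ there. But then \eqref{eq:M} gives $\nu'=M_{21}'-M_{11}'=R_{21}H_{11}G_{11}\neq0$, a contradiction. So $\sin^2\alpha(s)=\lambda(s)/H_{22}(s)>0$ almost surely.

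For $\tau=0$ we have $H_{11}=G_{11}=1$, $M_{11}=0$ and $R_{21}=\eta y_*$. It follows that $a=1$, $\mu=\eta y_*s$ and $\lambda=\eta^2y_*^2s^3/3$. Finally, $\tan^2\alpha=\lambda$, and $f_2$ tends to $\mu(1)/(1+\int_0^1\lambda)^{1/2}$.
\end{proof}

\section{Conclusion}
We have shown that gradient descent in tanh MLPs, with updates of size $L^{-3/2}$, has a feature learning limit at every depth-to-width ratio, and that tuned learning rates transfer between networks with the same ratio (Theorem \ref{thm:main} and Corollary \ref{cor:transfer}). The result has three restrictions. The activation is smooth and odd, so ReLU, the activation studied in \cite{J}, is not covered. The numbers of steps and samples are fixed as the network grows. When $L/n\to0$, we require $n\le L^{1+o(1)}$.

\end{document}
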